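\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\Wel}{\operatorname{Wel}}

\title{Sample Complexity of Envy-Constrained Optimal Transport via Random Sparsification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of learning, from sampled items, how to divide a distribution of items among $n$ recipients with prescribed shares and bounded envy. The main theorem of Yin and Kroer states that $\tilde O(n/\epsilon^2)$ samples suffice to solve the dual of this transport problem to accuracy $\epsilon$, although the dual has about $n^2$ variables. We prove this theorem in about a page, and the only result we import is Hoeffding's inequality. The proof replaces the dual weights by averages of randomly drawn coordinates and takes a union bound over the possible draws. It needs no symmetrization, Rademacher complexity, covering numbers or fat-shattering dimension. It also gives explicit constants and slightly better logarithmic factors.
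\end{abstract}

\section{Introduction}

In this work, we revisit the allocation model of Yin and Kroer \cite{YK}. A planner assigns each item to one of $n$ recipients. Every recipient must get a prescribed share of the items and may envy the others only up to a given budget. Subject to these requirements, the planner maximizes welfare. The optimal policy is determined by the solution of a finite-dimensional dual problem, and the question is how many sampled items are needed to find a good dual solution.

The motivating application is blood donor matching \cite{McE}, where the items are donors and the recipients are blood banks. There is one envy constraint for each ordered pair of banks, so counting parameters suggests a sample size quadratic in $n$. The main result of \cite{YK}, their Theorem~2, says that a nearly linear sample size is enough. With the dependence on $n$ given in their appendix, it bounds the dual optimality gap after $m\ge2$ samples by
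\begin{equation}\label{eq:target}
O\left(B\sqrt{\frac{n\log n\,(\log m)^3+\log(1/\delta)}{m}}\right)
\end{equation}
with probability $1-\delta$, where $B$ bounds the dual hypotheses. We make the following contributions:
\begin{enumerate}
\item We give a short, elementary proof of \eqref{eq:target}, including its dependence on $n$ and the uniform convergence behind it. Counting the same objects in a second way removes $\log m$ from the bound.
\item The argument in \cite{YK} treats every hypothesis as bounded. We also cover the case where only the population optimum is bounded and the empirical problem is unrestricted. This case needs a minimum sample size that depends on the instance, and we show that the need is real.
\end{enumerate}

Section~\ref{sec:problem} defines the problem and Section~\ref{sec:structure} recalls its dual. Section~\ref{sec:learning} states the sample complexity bound and explains the idea. The complete proof is in Appendix~\ref{app:main}.

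\section{Literature Review}

\paragraph{Envy-Constrained Transport.}
Yin and Kroer \cite{YK} observed that the dual objective is the mean of a minimum of $n$ affine functions with $\ell_1$-bounded weights. We start from the same observation. They go on to bound the uniform deviation by a Rademacher complexity, and that by Dudley's entropy integral \cite{Dud}. They bound the entropy by the fat-shattering dimension, using the theorem of Mendelson and Vershynin \cite{MV}, and finally quote the dimension bound of Attias and Kontorovich \cite[Theorem~3]{AK}. Our proof invokes none of these results.

\paragraph{Minima of Linear Functions.}
Maurer's vector contraction inequality \cite{Mau} handles such minima quickly, but here it gives $\tilde O(n^2/\epsilon^2)$ samples. For data in a Euclidean ball, errors that grow like the square root of the number of functions, up to logarithms, appear in \cite{AK,AC} and in the recent sharper bound \cite[Section~5]{Opt}. Our data lie in a cube, whose Euclidean radius is of order $\sqrt n$, so applying these results directly again gives $\tilde O(n^2/\epsilon^2)$. This applies also to the theorem of \cite{AK} used in \cite{YK}, whose published form is stated for the Euclidean ball.

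The $\ell_\infty$ contraction inequality of Foster and Rakhlin \cite{FR} does give $\tilde O(n/\epsilon^2)$. It rests on Dudley's integral and the entropy theorem of Rudelson and Vershynin \cite{RV}. For linear classes, the latter can be replaced by Zhang's covering bounds \cite{Zha}, which come from mistake bounds for online algorithms. That is the shortest route we know through existing results. It still requires the covering theorem, the entropy integral, symmetrization, and a concentration inequality for the supremum.

\paragraph{Random Sparsification.}
Approximating a convex combination by an average of random draws is Maurey's method \cite{Pis}. Schapire, Freund, Bartlett and Lee \cite{SFBL} combined it with a union bound, at a single accuracy, to analyze voting classifiers. Daniely and Granot \cite{DG} also derive generalization bounds from random estimators with short descriptions. The work closest to ours in method is that of Appert and Catoni \cite{AC} on $k$-means. They chain Gaussian perturbations of the parameter, in place of nets, and control them by PAC-Bayesian inequalities and an influence function. Our telescoping sum is a discrete counterpart of their chain. Because our perturbations take finitely many values, a union bound is enough. We apply it to an uncentered form of an inequality of Bercu and Touati \cite[Lemma~2.1]{BT}, which we prove in full.

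\subsection{Background on Concentration}
We use Hoeffding's inequality \cite{Hoe} in the following form. If $\bar Z$ is the average of $k$ independent random variables with values in $[-1,1]$, then
\begin{equation}\label{eq:hoeffding}
\Pr\left[(\bar Z-\bbE\bar Z)^2>z\right]\le 2e^{-kz/2}\qquad\text{for all }z\ge0 .
\end{equation}
Logarithms are natural unless a base is shown.

\section{Problem Formulation}\label{sec:problem}
There are $n\ge2$ recipients. An item is a vector $X$ of their valuations, drawn from a distribution $\alpha$ on $\cX\subseteq[0,\bar x]^n$. Recipient $i$ has a share $\beta_i>0$, with $\sum_i\beta_i=1$, and an envy budget $\lambda_i\ge0$. A policy $\pi$ gives item $x$ to recipient $i$ with probability $\pi_i(x)$. The planner solves
\begin{align}
\max_\pi\quad&\Wel(\pi):=\bbE\sum_iX_i\pi_i(X)\label{eq:primal}\\
\text{s.t.}\quad&\bbE\,\pi_i(X)=\beta_i\quad\forall i,\nonumber\\
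&e_{jk}(\pi):=\bbE\left[\frac{\beta_j}{\beta_k}X_j\pi_k(X)-X_j\pi_j(X)\right]\le\lambda_j\quad\forall j\ne k.\nonumber
\end{align}

\section{Optimal Solution Structure}\label{sec:structure}
Let $\theta=(g,\gamma)$ collect multipliers $g\in\bbR^n$ for the shares and $\gamma\in\bbR_+^{n(n-1)}$ for the envy constraints. As in \cite{YK}, the adjusted cost of giving $x$ to recipient $i$ is $f_i^\theta(x)=(w^i)^\top x+b^i$, where
\[
w^i_i=-1-\sum_{k\ne i}\gamma_{ik},\qquad
w^i_j=\gamma_{ji}\frac{\beta_j}{\beta_i}\quad(j\ne i),\qquad
b^i=-g_i+g^\top\beta-\sum_{j\ne k}\gamma_{jk}\lambda_j .
\]
The dual problem is to maximize
\[
\cE(\theta):=\bbE f^\theta(X),\qquad\text{where } f^\theta:=\min_i f_i^\theta .
\]
This objective is continuous and concave. Adding a constant to all entries of $g$ changes no $f_i^\theta$, so we work on the set $\Theta$ of multipliers with $g^\top\beta=0$.

The following is the structure theorem \cite[Theorem~1]{YK} for problem \eqref{eq:primal}, together with the existence of a dual solution.

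\begin{theorem}\label{thm:structure}
Suppose that $\alpha$ has a Lebesgue density. Then the maximizers of $\cE$ form a nonempty compact subset of $\Theta$. For each maximizer $\theta^*$, giving $x$ to a recipient that minimizes $f_i^{\theta^*}(x)$ solves \eqref{eq:primal} and has welfare $-\cE(\theta^*)$. The solution of \eqref{eq:primal} is unique up to null sets.
\end{theorem}

This theorem explains why one wants to learn $\theta^*$, and we include a direct proof in Appendix~\ref{app:structure}. The sample complexity bound does not rely on it and does not require a density.

\section{Learning from Samples}\label{sec:learning}
Given independent samples $S=(X^1,\dots,X^m)$ from $\alpha$, the empirical dual objective is
\[
\cE_S(\theta):=\frac1m\sum_{t=1}^m f^\theta(X^t).
\]
We measure the size of a hypothesis by $\rho(\theta):=\max_i\max\{\|w^i\|_1,|b^i|\}\ge1$, and make the boundedness assumption of \cite{YK}.

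\begin{assumption}\label{ass}
The objective $\cE$ has a maximizer $\theta^*$ with $\rho(\theta^*)\le R$. We write $B:=R(1+\bar x)$.
\end{assumption}

\begin{theorem}\label{thm:main}
Let $m\ge1$ and $\delta\in(0,1)$, and put
\[
\ell:=\lceil2\log(2en)\rceil,\qquad
\tau:=\frac{6}{\sqrt m}\left(\ell\sqrt n\,\log(em)+\sqrt{\log(1/\delta)}\right).
\]
With probability at least $1-\delta$,
\begin{equation}\label{eq:uniform}
|\cE_S(\theta)-\cE(\theta)|\le(1+\bar x)\rho(\theta)\,\tau\qquad\text{for all }\theta\in\Theta .
\end{equation}
On this event, under Assumption~\ref{ass}, the following hold.
\begin{enumerate}
\item[(a)] Every maximizer $\hat\theta$ of $\cE_S$ over $\{\rho\le R\}$ satisfies $\cE(\theta^*)-\cE(\hat\theta)\le2B\tau$.
\item[(b)] Suppose that all maximizers of $\cE$ have $\rho\le R$, as is the case when $\theta^*$ is unique. There is a $\kappa>0$, depending only on $\alpha,\beta,\lambda,\bar x$ and $R$, such that if $\tau<\kappa$, then every maximizer $\hat\theta$ of $\cE_S$ over $\Theta$ satisfies $\rho(\hat\theta)\le2R$ and $\cE(\theta^*)-\cE(\hat\theta)\le3B\tau$.
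\end{enumerate}
\end{theorem}

Part (a) is the setting analyzed in \cite{YK}, where the bound is imposed on the whole hypothesis class. It implies \eqref{eq:target} with an absolute constant. Indeed, $\ell^2=O(\log n\log m)$ when $m\ge n$, and for $2\le m<n$ the trivial bound $2B$ on the gap already gives \eqref{eq:target}. In particular, $\tilde O(B^2n/\epsilon^2)$ samples give accuracy $\epsilon$. Part (b) gives the same rate for the unrestricted empirical problem. By Theorem~\ref{thm:structure}, its hypothesis holds for some $R$ whenever $\alpha$ has a density.

Here is the idea of the proof, with logarithms ignored. After scaling, each $f_i^\theta$ is the mean of a random signed coordinate. Replacing each mean by an average of $k$ draws changes $f^\theta(x)$ by about $1/\sqrt k$, and the result is described by about $nk$ bits. So the correction made in passing from $k$ to $4k$ draws has size about $1/\sqrt k$ and belongs to a fixed list of $e^{\tilde O(nk)}$ functions. By a union bound, its sampling error is about
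\[
\frac1{\sqrt k}\cdot\sqrt{\frac{nk}{m}}=\sqrt{\frac nm},
\]
whatever the value of $k$. Adding $\log_4m$ such corrections recovers $f^\theta$ to within about $1/\sqrt m$.

\paragraph{Why part (b) needs a threshold.}
Take $n=2$, $\beta=(\frac12,\frac12)$ and $\lambda=0$, so that
\[
f^\theta(x)=-\tfrac12(x_1+x_2)-\tfrac12\left|(1+2\gamma_{12})x_1-(1+2\gamma_{21})x_2+g_1-g_2\right| .
\]
Let $X$ be uniform on $[0,1]^2$ with probability $p\in(0,1)$, and equal to the center of the square otherwise. By symmetry, the best $g$ for a given $\gamma$ makes the last term vanish at the center. The mean of the absolute value is then strictly increasing in each $\gamma_{jk}$. Hence $\theta^*=0$ is the only maximizer, and we may take $R=1$.

With probability $(1-p)^m$, all samples equal the center. In that case $g=0$, $\gamma_{12}=\gamma_{21}=s$ maximizes $\cE_S$ for every $s\ge0$, and its gap is $sp/3$. So when $\delta<(1-p)^m$, no finite bound holds for all unrestricted maximizers. Since $p$ can be arbitrarily small, the threshold must depend on $\alpha$.

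\section{Limitations and Future Directions}
Like the theorem of \cite{YK}, our bound concerns the dual objective. It does not by itself bound the envy of the learned policy. The constant $\kappa$ comes from compactness and is not explicit. We do not claim that the logarithmic factors in $n$ are optimal. Our proof also still sums over scales, and it would be interesting to reach the nearly linear sample size with an argument at a single scale.

\appendix
\section{Auxiliary Proofs}

\subsection{Proof of Theorem~\ref{thm:structure}}\label{app:structure}
\begin{proof}
We use first-order conditions, as is classical without envy constraints \cite{AHA}. For every policy $\pi$, expanding the definitions gives
\begin{equation}\label{eq:lagrangian}
\bbE\sum_i\pi_i(X)f_i^\theta(X)=-\Wel(\pi)+\sum_ig_i\big(\beta_i-\bbE\pi_i(X)\big)+\sum_{j\ne k}\gamma_{jk}\big(e_{jk}(\pi)-\lambda_j\big).
\end{equation}
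For the constant policy $\pi=\beta$, the right side is at most $0$. Therefore, for all $i\ne k$,
\[
\cE(\theta)\le-\bbE\sum_j\beta_j\big(f_j^\theta-f^\theta\big)(X)\le-\Big(\min_j\beta_j\Big)\,\bbE\big|f_k^\theta(X)-f_i^\theta(X)\big| .
\]
The affine function $f_k^\theta-f_i^\theta$ has constant term $g_i-g_k$, and its coefficient of $x_i$ is at least $1+\gamma_{ik}$. Since $\alpha$ has a density, the mean absolute value is a norm on affine functions. Hence $\cE(\theta)\to-\infty$ as $\theta\to\infty$ in $\Theta$, and the maximizers form a nonempty compact set.

The same coefficient shows that ties between recipients have probability zero. Let $\pi^*$ be the policy in the statement. By dominated convergence, the partial derivatives of $\cE$ at $\theta^*$ are $\beta_i-\bbE\pi_i^*(X)$ in $g_i$ and $e_{jk}(\pi^*)-\lambda_j$ in $\gamma_{jk}$. The point $\theta^*$ is optimal among all $g\in\bbR^n$ and $\gamma\ge0$. So the former derivatives vanish, and the latter are nonpositive and vanish when $\gamma_{jk}^*>0$. Thus $\pi^*$ is feasible, and \eqref{eq:lagrangian} gives $\cE(\theta^*)=-\Wel(\pi^*)$. For any feasible $\pi$, \eqref{eq:lagrangian} also gives
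\[
-\Wel(\pi)\ge\bbE\sum_i\pi_i(X)f_i^{\theta^*}(X)\ge\cE(\theta^*),
\]
and equality forces $\pi=\pi^*$ almost everywhere.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
For a function $u$ on $\cX$, write $Pu=\bbE u(X)$, $P_Su=\frac1m\sum_tu(X^t)$ and $\nu(u)=P_Su-Pu$. The symbol $\bE$ denotes an average over auxiliary randomness, with $S$ held fixed. We use the following union bound, which is proved below.

\begin{lemma}\label{lem}
Fix a finite set $U$ of bounded measurable functions, $\sigma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S$, every random element $u$ of $U$ with $\sup_x\bE[u(x)^2]\le\sigma^2$ satisfies
\[
\bE|\nu(u)|\le2\sigma\sqrt{\log(2|U|/\delta)/m}.
\]
\end{lemma}

\emph{Sparsification.}
Let $\cA$ consist of the $2n+2$ functions $\pm1,\pm x_1/\bar x,\dots,\pm x_n/\bar x$, which take values in $[-1,1]$. Given $\theta$, put
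\[
h_i:=\frac{f_i^\theta}{(1+\bar x)\rho(\theta)},\qquad h:=\min_ih_i .
\]
For \eqref{eq:uniform} we must show that $|\nu(h)|\le\tau$. Since $\bar x\|w^i\|_1+|b^i|\le(1+\bar x)\rho(\theta)$ and $\cA=-\cA$, each $h_i$ is a convex combination of elements of $\cA$. So for each $i$ we can draw independent elements $a_{i1},a_{i2},\dots$ of $\cA$ with mean $h_i$. Define
\[
k_j:=4^j\ell,\qquad h^{(0)}:=0,\qquad h^{(j)}:=\min_i\frac1{k_j}\sum_{s=1}^{k_j}a_{is}\quad(j\ge1).
\]
A minimum changes by at most the largest change in its arguments. Applying \eqref{eq:hoeffding} to each of the $n$ averages therefore gives, for every $x$ and $j\ge1$,
\begin{equation}\label{eq:approx}
\bE\big[(h^{(j)}(x)-h(x))^2\big]\le\int_0^\infty\min\{1,2ne^{-k_jz/2}\}\,dz=\frac{2\log(2en)}{k_j}\le4^{-j}.
\end{equation}
The bound $4^{-j}$ also holds for $j=0$, because $|h|\le1$.

\emph{Union bound.}
Let $u_j:=h^{(j)}-h^{(j-1)}$. By \eqref{eq:approx} and the triangle inequality, $\bE[u_j(x)^2]\le(3\cdot2^{-j})^2$ for all $x$. The function $u_j$ is determined by $nk_j$ elements of $\cA$. It therefore lies in a set $U_j$ of at most $(2n+2)^{nk_j}$ functions, and this set depends on neither $\theta$ nor $S$. Since $\log(2n+2)\le\ell/2$, we have $\log(2^{j+1}|U_j|)\le4^jn\ell^2$.

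Apply Lemma~\ref{lem} to each $U_j$, with $\sigma=3\cdot2^{-j}$ and failure probability $2^{-j}\delta$. With probability at least $1-\delta$, for all $\theta$ and all $j\ge1$,
\begin{equation}\label{eq:level}
\bE|\nu(u_j)|\le6\cdot2^{-j}\sqrt{\frac{4^jn\ell^2+\log(1/\delta)}{m}}\le\frac6{\sqrt m}\left(\ell\sqrt n+2^{-j}\sqrt{\log(1/\delta)}\right).
\end{equation}
Take $J=\lfloor\log_4m\rfloor$ and write $h=u_1+\dots+u_J+(h-h^{(J)})$. By \eqref{eq:approx}, $\bE|\nu(h-h^{(J)})|\le2\cdot2^{-J}\le4/\sqrt m$. Summing, and using $J+1\le\log(em)$, we get
\[
|\nu(h)|\le\frac6{\sqrt m}\left(J\ell\sqrt n+\sqrt{\log(1/\delta)}\right)+\frac4{\sqrt m}\le\tau .
\]
This proves \eqref{eq:uniform}.

\emph{Optimality gap.}
Using \eqref{eq:uniform} at $\theta^*$ and at $\theta$ shows that
\begin{equation}\label{eq:gap}
\cE_S(\theta)\ge\cE_S(\theta^*)\quad\Longrightarrow\quad\cE(\theta^*)-\cE(\theta)\le(1+\bar x)\big(R+\rho(\theta)\big)\tau ,
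\end{equation}
which gives (a).

For (b), the set $\{\theta\in\Theta:\rho(\theta)=2R\}$ is compact, because the $w^i$ bound $\gamma$ and the $b^i$ then bound $g$. It contains no maximizer of $\cE$, so there is a $\kappa>0$ with $\cE(\theta^*)-\cE\ge3B\kappa$ on it. Let $\tau<\kappa$. If $\rho(\hat\theta)>2R$, the segment from $\theta^*$ to $\hat\theta$ meets this set at some $\theta$, and $\cE_S(\theta)\ge\cE_S(\theta^*)$ by concavity. Then \eqref{eq:gap} gives $3B\kappa\le3B\tau$, a contradiction. So $\rho(\hat\theta)\le2R$, and \eqref{eq:gap} gives (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem}]
For real $y$,
\[
(1+y+y^2/2)\,e^{-y+y^2/2}\ge(1+y+y^2/2)(1-y+y^2/2)=1+y^4/4\ge1 .
\]
Hence every bounded measurable $v$ satisfies $Pe^{v-v^2/2}\le1+P(v+v^2/2)\le e^{P(v+v^2/2)}$. By independence of the samples,
\[
\bbE\exp\Big(m\nu(v)-\frac m2(P_S+P)v^2\Big)\le1 .
\]
Put $L=\log(2|U|/\delta)$ and $\eta=\sigma^{-1}\sqrt{L/m}$. Apply Markov's inequality to each of the functions $v=\pm\eta u$ with $u\in U$. With probability at least $1-2|U|e^{-L}=1-\delta$,
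\[
|\nu(u)|\le\frac\eta2(P_S+P)u^2+\frac{L}{\eta m}\qquad\text{for all }u\in U .
\]
On this event we may average over any distribution on $U$. If $\sup_x\bE[u(x)^2]\le\sigma^2$, the result is $\bE|\nu(u)|\le\eta\sigma^2+L/(\eta m)=2\sigma\sqrt{L/m}$.
\end{proof}

\subsection{Removing the Factor $\log m$}
This refinement is not needed for \eqref{eq:target}. Let $N=2n+2$. The function $h^{(j)}$ depends only on how often each element of $\cA$ is drawn for each $i$. So we may also take $|U_j|\le(k_j+1)^{2nN}$. Since $\log(k_j+1)\le j\ell$, this gives $\log(2^{j+1}|U_j|)\le3nNj\ell$.

For $j\ge\log_2N$, the term $\ell\sqrt n$ in \eqref{eq:level} can therefore be replaced by $\sqrt{3n\ell j\,2^{-j}}$, whose sum over $j$ is $O(\sqrt{n\ell})$. Only $O(\log n)$ other levels remain. Thus Theorem~\ref{thm:main} also holds with
\[
\tau=C\,\frac{\sqrt n\,(\log n)^2+\sqrt{\log(1/\delta)}}{\sqrt m}
\]
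for an absolute constant $C$.

\end{document}
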